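\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\disc}{\mathtt{disc}}
\newcommand{\proj}{\mathtt{Proj}}
\newcommand{\samplepoly}{\mathtt{s\_poly}}
\newcommand{\sampleinterval}{\mathtt{s\_interval}}
\newcommand{\samplecoeff}{\mathtt{s\_coeff}}

\title{Proving the Sample-Cell Projection Theorem by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A short proof of the sample-cell projection theorem of Li and Xia is given.
The theorem concerns a squarefree basis whose projection at a sample is
order-invariant in a connected analytic submanifold below that sample. It
says that every member of the basis not vanishing identically there is
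analytic delineable, has no section cutting the cell of the sample, and is
order-invariant in that cell. The original proof rests on McCallum's
theorem on discriminants, and through it on Zariski's equisingularity
theory. The new proof assumes neither, and it uses no Puiseux expansions and
no Weierstrass preparation. One lemma, a consequence of the theorems of
Montel and Hurwitz, gives delineability. The same lemma gives
order-invariance once the last variable is rescaled.
\end{abstract}

\section{Introduction}

Cylindrical algebraic decomposition (CAD) \cite{Collins} splits $\R^n$ into
cells on which given polynomials have constant signs. Its cost depends
heavily on the projection operator. McCallum \cite{Mc88,Mc98} obtained a
small operator by keeping track of orders of vanishing, and Brown
\cite{Brown} reduced it further.

The satisfiability procedure of Jovanovi\'c and de Moura \cite{JM} needs
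just one cell at a time, namely a cell around a given sample. Constructions
of such a cell were given by Brown and Ko\v{s}ta \cite{BK}, by Li and Xia
\cite{LX}, and by Nalbach et al.\ \cite{Levelwise}. The sample-cell
projection operator of Li and Xia keeps a resultant only if one of its two
polynomials bounds the cell. Their main theorem \cite[Theorem 2]{LX} shows
that these resultants suffice.

The proof in \cite{LX} takes a few lines, because the difficulty lies in the
theorem of McCallum that it quotes \cite[Theorem 2]{Mc98}. For a polynomial
that stays nonzero and of constant degree over a connected submanifold, that
theorem draws two conclusions from a nonzero, order-invariant discriminant:
multiple roots do not split, and the order of the polynomial is constant
along each section. McCallum derived it from Zariski's work on
equisingularity \cite{Z65,Z75}. The shortest earlier route that we know goes
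through the Puiseux with parameter theorem \cite{MPP,Survey,PP}. Recent work
on the foundations of projection still takes McCallum's theorem as an input
\cite[Theorem 2.14]{MBM}.

In this paper, we prove the theorem of Li and Xia, with its original
hypotheses and all its conclusions, from textbook complex analysis. The idea
is to push the submanifold off the zero set of the discriminant by a real
distance $t$. The roots then become distinct holomorphic functions. As
$t\to0$, Hurwitz's theorem forces two of them to meet everywhere or nowhere,
so multiple roots do not split. To control the order, we replace the last
variable $y$ by $t^\lambda z$ with $0<\lambda<1$. The roots of the limit
polynomial are now symmetric under a rotation about $0$. A root at $0$ cannot
move away without splitting, so it stays at $0$, and this prevents the order
from jumping.

Several ingredients are borrowed. Testing orders along a family of lines is
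the linear case of the test curves of McCallum, Parusi\'nski and
P\u{a}unescu \cite{MPP}. The rescaling and its rotational symmetry come from
the classical Newton polygon method. Treating roots near infinity by an
inversion is also standard; compare \cite{Projective}. The contribution is
to obtain both conclusions from one limit argument, without parametrizing
the roots in $t$.

Section \ref{sec:pre} fixes the notation and lists the facts we use. Section
\ref{sec:sep} proves two lemmas on families of polynomials, and Section
\ref{sec:sample} deduces the theorem. Section \ref{sec:comp} compares the
proof with earlier ones, and Section \ref{sec:conclusion} concludes.

\section{Notation}\label{sec:pre}

Let $n\ge2$, $x=(x_1,\ldots,x_{n-1})$ and $y=x_n$. For $f,g\in\R[x,y]$ of
positive degree in $y$, let $\res(f,g)$ be their Sylvester resultant with
respect to $y$. As in \cite{LX}, we put
$\disc(f)=\pm\res(f,\partial f/\partial y)$, so the leading coefficient of
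$f$ divides $\disc(f)$. At a point $\xi\in\C^{n-1}$ where $\disc(f)$ is
nonzero, $f(\xi,\cdot)$ has full degree and only simple roots. Where
$\res(f,g)$ is nonzero, $f(\xi,\cdot)$ and $g(\xi,\cdot)$ have no common
root.

The {\em order} of a polynomial at a point is the least degree of a nonzero
term in its Taylor expansion there. The polynomial is {\em order-invariant}
in a set if it has the same order at all points of the set. It then vanishes
everywhere or nowhere on that set.

As in \cite{Mc98}, {\em submanifold} means real analytic submanifold. Let
$S\subset\R^{n-1}$ be a connected submanifold. We say that $f$ {\em vanishes
identically} on $S$ if $f(p,\cdot)$ is the zero polynomial for all $p\in S$.
We call $f$ {\em analytic delineable} on $S$ if the real roots of
$f(p,\cdot)$, $p\in S$, are given by analytic functions
$\theta_1<\cdots<\theta_l$ on $S$ ($l\ge0$), each of constant multiplicity.
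These are the {\em root functions} of $f$, and their graphs are its
{\em sections}.

Throughout, $B$ is an open ball centred at $0$ in $\C^k$ (a point if $k=0$).
By the identity theorem, a holomorphic function on $B$ that vanishes at all
small real points is zero. We use three more standard facts
\cite{Ahlfors,Narasimhan}.
\begin{description}
\item[Simple roots.] If a polynomial in one variable, with coefficients
holomorphic on $B$, has degree $d$ and $d$ distinct roots at every point of
$B$, then its roots are given by $d$ holomorphic functions on $B$. (Use the
implicit function theorem and the simple connectedness of $B$.)
\item[Montel's theorem.] A uniformly bounded sequence of holomorphic
functions on $B$ has a subsequence converging locally uniformly to a
holomorphic function.
\item[Hurwitz's theorem.] A locally uniform limit of nowhere zero holomorphic
functions on $B$ is nowhere zero or identically zero. (For $k>1$, restrict to
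complex lines.)
\end{description}

\section{Separated Families}\label{sec:sep}

In this section, we study polynomials whose roots are distinct for $t>0$ but
may merge, or escape to infinity, at $t=0$.

\begin{definition}\label{def:sep}
A {\em separated family} is a polynomial $Q(s,t,z)=\sum_{j=0}^d q_j(s,t)z^j$,
defined for $s\in B$ and real $t\in[0,\delta)$ with $\delta>0$, such that
\begin{enumerate}[(i)]
\item every $q_j$ is continuous in $(s,t)$ and holomorphic in $s$;
\item $Q(s,t,\cdot)$ has degree $d$ and $d$ distinct roots whenever $t>0$;
\item $Q(0,0,\cdot)$ is not the zero polynomial.
\end{enumerate}
\end{definition}

The first lemma says that, at $t=0$, roots do not split as $s$ varies.

\begin{lemma}\label{lem:split}
Let $Q$ be a separated family and $z_0$ a root of $Q(0,0,\cdot)$ of
multiplicity $m\ge1$. Then, for $(s,z)$ near $(0,z_0)$,
\[
Q(s,0,z)=(z-\eta(s))^m\,U(s,z),
\]
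where $\eta$ and $U$ are holomorphic, $\eta(0)=z_0$, and $U$ has no zeros.
\end{lemma}
\begin{proof}
Choose $c\in\C$ with $Q(0,0,c)\ne0$. After shrinking $B$ and $\delta$, we have
$Q(s,t,z)\neq0$ whenever $|z-c|<\delta$. For each fixed $t>0$, number the
roots $z_1(s,t),\ldots,z_d(s,t)$ so that they are holomorphic in $s\in B$.
The functions $u_j=1/(z_j-c)$ are bounded by $1/\delta$, no two of them agree
at any point, and
\[
Q(s,t,z)=Q(s,t,c)\prod_{j=1}^d\bigl(1-(z-c)\,u_j(s,t)\bigr).
\]
By Montel's theorem, along some sequence $t\to0$ every $u_j(\cdot,t)$
converges locally uniformly to a holomorphic function, which we call
$u_j(\cdot,0)$. The displayed identity then holds for $t=0$ too. Exactly $m$
of its factors vanish at $(s,t,z)=(0,0,z_0)$, namely those with
$u_j(0,0)=1/(z_0-c)$. By Hurwitz's theorem, applied to the differences
$u_i-u_j$, these $m$ limits are one and the same function $u$. Take
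$\eta=c+1/u$, so that $1-(z-c)u=-u\cdot(z-\eta)$.
\hfill$\blacksquare$
\end{proof}

The second lemma says that the order in $(t,y)$ does not jump at $s=0$.

\begin{lemma}\label{lem:order}
Let $P(s,t,y)=\sum_{(i,j)\in E}c_{ij}(s)\,t^iy^j$ be a separated family, where
$E\subset\Z_{\ge0}^2$ is finite and each $c_{ij}$ is holomorphic and not
identically zero. Suppose that $P(s,0,0)=0$ for all $s$. Then the minimum of
$i+j$ over $E$ is attained at a pair with $c_{ij}(0)\ne0$.
\end{lemma}
\begin{proof}
Call $\lambda\in[0,1]$ {\em good} if the minimum of $i+\lambda j$ over $E$ is
attained at a pair with $c_{ij}(0)\neq0$. The good numbers form a closed set
because $E$ is finite, and $0$ is good by (iii). Let $\lambda$ be the largest
good number, and suppose that $\lambda<1$. Put $w=\min_E(i+\lambda j)$ and
\[
Q(s,t,z)=t^{-w}P(s,t,t^\lambda z)
        =\sum_{(i,j)\in E}c_{ij}(s)\,t^{\,i+\lambda j-w}z^j .
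\]
No exponent of $t$ is negative, so $Q$ extends continuously to $t=0$, where
it equals
\[
I(s,z)=\sum_{(i,j)\in E,\ i+\lambda j=w}c_{ij}(s)\,z^j .
\]
Different pairs in this sum have different $j$. Since $\lambda$ is good,
$I(0,\cdot)\neq0$, and so $Q$ is a separated family. Let $c_{i_0m}(0)z^m$ be
the lowest nonzero term of $I(0,z)$.

We claim that $z^m$ divides $I(s,z)$ for all small $s$. Assume $m\ge1$. Lemma
\ref{lem:split} gives $I=(z-\eta(s))^mU$ near $(0,0)$. Thus $\eta(s)$ is the
only root of $I(s,\cdot)$ near $0$, and we must show that $\eta(s)=0$.
\begin{itemize}
\item If $\lambda=0$, this holds because $I(s,0)=P(s,0,0)=0$.
\item If $0<\lambda<1$, let $\zeta=\exp(2\pi\sqrt{-1}\,\lambda)\neq1$. For
every term of $I$ we have $\lambda j\equiv w\pmod{\Z}$, so
$I(s,\zeta z)=\exp(2\pi\sqrt{-1}\,w)\,I(s,z)$. Hence $\zeta\eta(s)$ is also a
root near $0$. It must equal $\eta(s)$, so $\eta(s)=0$.
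\end{itemize}

By the claim and the identity theorem, $(i_0,m)$ has the smallest $j$ among
the pairs of $E$ that minimize $i+\lambda j$. It therefore remains minimizing
when $\lambda$ is increased slightly. As $c_{i_0m}(0)\ne0$, this contradicts
the choice of $\lambda$. Hence $1$ is good.
\hfill$\blacksquare$
\end{proof}

\begin{example}
Let $P=y^2-st$. At $t=0$ the double root $y=0$ does not split, yet the order
in $(t,y)$ jumps from $1$ to $2$ at $s=0$. Rescaling turns this jump into a
splitting: the largest good number is $\lambda=1/2$, and $I=z^2-s$. Lemma
\ref{lem:split} forbids this for a separated family, and indeed $P$ violates
(ii) at $s=0$.
\end{example}

\section{Sample-Cell Projection}\label{sec:sample}

We first treat a single polynomial. The case $D=\disc(f)$ of the next
statement is McCallum's theorem in the form quoted in \cite[Theorem 1]{LX}.

\begin{theorem}\label{thm:one}
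Let $f\in\R[x,y]$ have degree $d\ge1$ in $y$, and let $S$ be a connected
submanifold of $\R^{n-1}$ such that the polynomials $f(p,\cdot)$, $p\in S$,
are nonzero and all have the same degree. Let $D\in\R[x]$ be nonzero and
order-invariant in $S$, and suppose that $f(\xi,\cdot)$ has degree $d$ and
$d$ distinct roots for every $\xi\in\C^{n-1}$ with $D(\xi)\neq0$. Then $f$ is
analytic delineable on $S$ and order-invariant in each of its sections.
\end{theorem}
\begin{proof}
Fix $p\in S$ and an analytic parametrization $\varphi$ of $S$ near $p$ with
$\varphi(0)=p$. Its power series extends $\varphi$ holomorphically to a small
ball $B\subset\C^k$, $k=\dim S$. Let $\kappa$ be the order of $D$ on $S$. Call
$v\in\R^{n-1}$ {\em admissible} if the degree $\kappa$ part of $D(p+x)$ is
nonzero at $x=v$. The admissible vectors are dense. The partial derivatives
of $D$ of order less than $\kappa$ vanish at $\varphi(s)$ for real $s$, hence
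for all $s\in B$. For admissible $v$ we therefore have
\[
D(\varphi(s)+tv)=t^\kappa\,V(s,t),\qquad V\text{ holomorphic},\quad V(0,0)\ne0 .
\]
This is nonzero for all small $s$ and small $t>0$. So, after shrinking $B$,
the polynomial $f(\varphi(s)+tv,y)$ is a separated family.

{\em Delineability.} Apply Lemma \ref{lem:split} to each of the distinct
complex roots of $f(p,\cdot)$. For small $s$ we obtain distinct holomorphic
roots $\eta_i(s)$ of $f(\varphi(s),\cdot)$, each of constant multiplicity.
Now let $s$ be small and real. There are no other roots, since the degree is
constant on $S$. If $\eta_i(0)$ is not real, neither is $\eta_i(s)$. If
$\eta_i(0)$ is real, then $\overline{\eta_i(s)}$ is a root near $\eta_i(0)$,
so it equals $\eta_i(s)$. Thus the number of real roots is locally constant
on $S$, and these roots, in increasing order, are locally analytic with
locally constant multiplicities. As $S$ is connected, $f$ is analytic
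delineable on $S$.

{\em Order-invariance.} Let $\eta$ be one of the $\eta_i$ with $\eta_i(0)$
real, and write
\[
f(\varphi(s)+x,\ \eta(s)+y)=H_r(s;x,y)+H_{r+1}(s;x,y)+\cdots,
\]
where $H_\nu$ is homogeneous of degree $\nu$ in $(x,y)$ and $H_r$ is not
identically zero as a function of $(s,x,y)$. By density, there is an
admissible $v$ such that $H_r(s;v,y)$ is not identically zero in $(s,y)$.
Translating $y$ by $\eta(s)$ preserves the conditions of Definition
\ref{def:sep}, so
\[
P(s,t,y)=f(\varphi(s)+tv,\ \eta(s)+y)
\]
is a separated family on a small ball, and $P(s,0,0)=0$. Its part of least
degree in $(t,y)$ is $H_r(s;tv,y)$. By Lemma \ref{lem:order} this is a nonzero
polynomial in $(t,y)$ at $s=0$, hence for all small $s$. So $f$ has order $r$
at $(\varphi(s),\eta(s))$ for all small real $s$. The order of $f$ is thus
locally constant on each section, and sections are connected.
\hfill$\blacksquare$
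\end{proof}

Now we recall the operator of \cite{LX}. Let $F\subset\Z[x,y]$ be finite and
let $a=(\bar a,a_n)\in\R^n$ be a sample. Consider the real roots of those
$f(\bar a,\cdot)$, $f\in F$, that are not the zero polynomial. If $a_n$ is one
of these roots, select it. Otherwise select the nearest root below $a_n$ and
the nearest root above $a_n$, as far as they exist. For each selected root,
choose $g\in F$ and an index $\ell$ such that it is the $\ell$th real root of
$g(\bar a,\cdot)\ne0$. The chosen polynomials form the set $\samplepoly(F,a)$.

The condition $\sampleinterval(F,a)$ on $(x,y)$ requires, for each chosen pair
$(g,\ell)$, that $y$ compare with the $\ell$th real root of $g(x,\cdot)$ in
the same way ($<$, $=$ or $>$) as $a_n$ compares with that of
$g(\bar a,\cdot)$. If no root is selected, the condition is {\tt True}.

Finally, $\samplecoeff(f,a)$ consists of the nonzero coefficients of $f$ with
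respect to $y$, from the leading one down to and including the first that does
not vanish at $\bar a$. If they all vanish at $\bar a$, it contains them all.

\begin{definition}[\cite{LX}]
The {\em sample-cell projection} of $F$ at $a$ is
\[
\begin{split}
\proj_{sc}(F,a)={}&\bigcup_{f\in F}\bigl(\samplecoeff(f,a)\cup\{\disc(f)\}\bigr)\\
&\cup\{\res(f,g)\mid f\in F,\ g\in\samplepoly(F,a),\ f\ne g\}.
\end{split}
\]
An element of $F$ that does not involve $y$ contributes only itself.
\end{definition}

A {\em squarefree basis} is a set of primitive, squarefree, pairwise coprime
polynomials of positive degree. By Gauss's lemma, the discriminants and
resultants above are nonzero polynomials when $F$ is such a set.

\begin{theorem}[\cite{LX}, Theorem 2]\label{thm:main}
Let $F\subset\Z[x,y]$ be a finite squarefree basis, $a=(\bar a,a_n)\in\R^n$,
and $S$ a connected submanifold of $\R^{n-1}$ containing $\bar a$. Assume that
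all elements of $\proj_{sc}(F,a)$ are order-invariant in $S$, and put
\[
C=\{(x,y)\in S\times\R\mid \sampleinterval(F,a)\text{ holds at }(x,y)\}.
\]
Then, for every $f\in F$ that does not vanish identically on $S$,
\begin{enumerate}[(a)]
\item $f$ is analytic delineable on $S$;
\item every section of $f$ over $S$ is equal to $C$ or disjoint from $C$;
\item $f$ is order-invariant in $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each sample coefficient vanishes everywhere or nowhere on $S$. So for $h\in F$
there are two cases. If $h(\bar a,\cdot)=0$, then $h$ vanishes identically on
$S$. Otherwise $h(p,\cdot)$ is nonzero and of constant degree for $p\in S$.
The second case holds for $f$ and for every $g\in\samplepoly(F,a)$. If $f$
does not involve $y$, it has no zeros in $S\times\R$ and we are done, so
assume that it does. Theorem \ref{thm:one} applies to $f$ and to each such
$g$, with $D$ the respective discriminant. This proves (a), and shows that $f$
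is order-invariant in each of its sections.

Let $\theta$ and $\sigma$ be root functions of $f$ and of
$g\in\samplepoly(F,a)$, respectively. We claim that $\theta-\sigma$ has
constant sign ($+$, $0$ or $-$) on $S$. For $f=g$ this follows from (a). For
$f\ne g$, Theorem \ref{thm:one} with $D=\disc(f)\,\disc(g)\,\res(f,g)$ shows
that $fg$ is analytic delineable on $S$; here $D$ is order-invariant because
orders add in products. The sets on which $\theta$ agrees with the various
root functions of $fg$ partition $S$ into finitely many closed sets. As $S$ is
connected, $\theta$ is itself a root function of $fg$. So is $\sigma$, and the
claim follows.

Each relation in $\sampleinterval(F,a)$ compares $y$ with one such
$\sigma(x)$. By the claim, if the graph of $\theta$ meets $C$, then it lies in
$C$, and in particular $(\bar a,\theta(\bar a))\in C$. If $a_n$ is not a
selected root, this is impossible, because the selected roots are those
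nearest to $a_n$. If $a_n$ is the selected root, then $C$ is a graph over $S$,
so it equals the graph of $\theta$. This proves (b).

By (b), either $C$ is a section of $f$, or $f$ has order $0$ throughout $C$.
In both cases (c) holds.
\hfill$\blacksquare$
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comp}

The passage from Theorem \ref{thm:one} to Theorem \ref{thm:main} follows
\cite{LX} and \cite{Mc98} in applying the result for one polynomial to a
product. We need only the delineability of that product. This makes two tools
unnecessary: the formula for the discriminant of a product, and the lemma
that order-invariance passes to factors \cite[Lemma A.3]{Mc88}.

The main saving is in Theorem \ref{thm:one}, which \cite{LX} quotes without
proof. The route through Puiseux with parameter has the following steps (see
\cite[Section 4]{MPP} and \cite[Section 1]{Survey}).
\begin{enumerate}
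\item Reduce to a monic polynomial.
\item View its roots as a covering of the product of a polydisc and a
punctured disc, and trivialize the covering by a substitution $t=\tau^N$.
\item Extend the roots across $\tau=0$ by the removable singularity theorem.
\item Factor the discriminant to see that every difference of two roots is a
power of $\tau$ times a unit. This shows that roots do not split.
\item Prove that the order is constant. For families of plane curves this is
Zariski's theorem \cite[Theorem 7]{Z65}. Parusi\'nski and P\u{a}unescu obtain
it within their theory of arc-wise analytic trivializations
\cite[Propositions 1.13 and 3.6]{PP}.
\end{enumerate}

Lemma \ref{lem:split} replaces steps 1--4 by one passage to the limit. The
roots are numbered separately for each real $t>0$, so their dependence on $t$
is never examined. A vanishing leading coefficient needs no separate case,
since a root that escapes to infinity just gives $u_j=0$. Because the lemma
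requires only continuity in $t$ and allows the degree to drop, it applies
unchanged to $t^{-w}P(s,t,t^\lambda z)$. This is why step 5 reduces, in Lemma
\ref{lem:order}, to a second use of the same lemma. The Puiseux route does
give more, for instance the constancy of the contact exponents between
branches, but the projection theorem does not need that information.

\section{Conclusions}\label{sec:conclusion}

The sample-cell projection theorem has been proved in full, together with the
form of McCallum's theorem on which its original proof depends. Both
delineability and order-invariance follow from the fact that the roots of a
separated family do not split at $t=0$. As in \cite{LX}, the theorem asserts
nothing about the order of a polynomial that vanishes identically on $S$. In
our proof, this is the case in which condition (iii) of Definition
\ref{def:sep} fails.

\end{document}
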